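\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Endogenous Product Design with Asymmetric Firms:\\ Equilibrium Existence and Market Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when asymmetric firms that first design their goods and then compete have a pure-strategy equilibrium. The setting is characteristics-based linear demand, without demand shocks or truncation at zero, and with firm-specific quadratic design costs. Under quantity competition an equilibrium exists for all such costs and any numbers of firms and attributes. Under price competition it can fail with three firms, any collection of entry patterns among designated firms can be made the equilibrium set, and deciding existence is NP-hard. Existence is restored when every firm has enough rivals with nearly equal or lower costs. The number needed depends only on a lower bound on design costs relative to attribute utility. All equilibria then approximate the product line of an integrated monopolist, with twice its supply of attributes.
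\end{abstract}

\noindent\textbf{JEL}: C62, D43, L13, L15.

\noindent\textbf{Keywords}: linear demand, product design, asymmetric oligopoly, equilibrium existence, market structure, computational complexity.

\section{Introduction}

Several firms serve one product category, each with its own technology. One finds battery life cheap to engineer, another camera quality. Each commits to a design, knowing that designs determine both what consumers will pay and how closely the goods compete. Is there a profile of designs that no firm wishes to change? If so, who sells, and what?

Predictions about how a merger or a product standard changes design presuppose an answer. Rodrigues (2026a) provides a linear demand model in which the question can be posed for any numbers of firms and attributes. For asymmetric oligopoly, that paper gives first-order conditions and simulations in which best responses converge. It leaves existence open.

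I answer the question in that model, allowing each firm an arbitrary positive definite quadratic design cost. As in its oligopoly analysis, demand shocks are omitted and demand is not truncated at zero. Equilibrium always means subgame-perfect equilibrium in pure strategies. There are three main results.

First, \emph{if firms compete in quantities, an equilibrium always exists} (Proposition \ref{cournot}). There is no restriction on the number of firms, the number of attributes or the extent of asymmetry. Profit is not concave in design, but an exact identity shows that every non-zero stationary design is a global optimum.

Second, \emph{if firms compete in prices, an equilibrium exists in thick markets} (Proposition \ref{thick}). These are markets in which every firm has sufficiently many rivals whose costs are nearly equal to its own or lower. Every equilibrium then approximates the product line of a monopolist owning all the technologies. That line is found by one projection onto a convex set (Proposition \ref{mono}). If finitely many generic technologies are each held by enough firms, no more of them survive than there are attributes.

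Third, \emph{under price competition with unrestricted asymmetry, entry patterns are arbitrary} (Proposition \ref{anything}). Given any collection of patterns of activity among $m$ firms, one can add firms and attributes so that exactly those patterns occur in equilibrium. Deciding existence is NP-hard, as is deciding whether one entrant has a profitable design (Proposition \ref{entry}). Existence already fails on an open set of markets with three firms and three attributes (Proposition \ref{three}).

One mechanism separates these cases. Under price competition, a firm's design changes the slopes of its rivals' demand curves, and so their mark-up rules. The effect is absent under quantity competition and small in thick markets. Elsewhere it can make the profitability of one product depend on the presence of others in any way we choose.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4, 5 and 6 treat monopoly, quantity competition and price competition. Section 7 covers entry, Section 8 the three-firm example, and Section 9 the limits of the results. The lemmas are proved in the Appendix.

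\section{Literature Review}

The model descends from Lancaster (1966) through Pellegrino (2025), where characteristics are exogenous. Voelkening (2026) lets symmetric Cournot duopolists choose characteristics before output. Miyashita (2026) characterises equilibria for any number of heterogeneous Cournot firms that choose unit-length designs \emph{simultaneously} with output, a timing adopted for tractability. Rodrigues (2026a) makes the length of the design vector a costly choice and puts design before pricing. My existence proofs use this freedom of length, so they do not cover unit-length designs.

In spatial models, multi-attribute design followed by pricing has mostly been studied for duopoly (Ansari, Economides, and Steckel, 1998; Irmen and Thisse, 1998; Barigozzi and Ma, 2018). Vogel (2008) treats many firms on a circle, with limited cost differences. Large cost differences are known to destroy pure equilibrium in Hotelling duopoly (Ziss, 1993; Matsumura and Matsushima, 2009). Non-existence as such is therefore familiar. The contribution here is the two general existence theorems, together with the universality and hardness results that limit any extension of them.

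Proposition \ref{thick} belongs to the large-market tradition of Hart (1979) and Novshek (1980). Its agreement between competitive and monopoly design is a multi-attribute relative of Swan's (1970) independence result. On computation, Rodrigues (2026b) points to the NP-hardness of logit-based design as an obstacle to modelling entry. Proposition \ref{entry} shows that linear demand also meets this obstacle once rivals' prices respond.

Three ideas are borrowed. Lemma \ref{sos} is a hidden-convexity argument in the spirit of Ben-Tal and Teboulle (1996). Proposition \ref{anything} passes through threshold games, whose pure equilibria are known to be hard to find (Irfan and Ortiz, 2014). Proposition \ref{entry} uses Nesterov's (2003) encoding of cliques by cubic forms.

\section{Theoretical Framework}

\subsection{Setup}

There are $N$ single-product firms and $K$ attributes. Firms simultaneously choose designs $x_n\in\mathbb R^K$, the rows of a matrix $X$. Firm $n$ pays $\frac12x_n'C_nx_n$, with $C_n$ positive definite. Production is costless, and inverse demand is
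\begin{equation}
p=\delta-Mq,\qquad \delta=Xb,\qquad M=I+XX',
\end{equation}
where $b$ is the vector of attribute utilities. This is the model of Rodrigues (2026a) in different units.\footnote{That paper has attributes $s_n$, salience matrix $\Gamma$ and price sensitivity $\phi<0$. Put $x_n=\Gamma^{1/2}s_n$, and replace $b$ by $\Gamma^{-1/2}b$ and $C_n$ by $|\phi|\Gamma^{-1/2}C_n\Gamma^{-1/2}$. Orthogonal changes of coordinates then leave the game unchanged, so the signs of the entries of $b$ do not matter.} Except in Proposition \ref{cournot}(iii), quantities are not constrained in sign.

After observing $X$, firms set prices or quantities. In both cases the second-stage first-order conditions are $p_n=w_nq_n$, with
\[
w_n=1/(M^{-1})_{nn}\quad\text{(prices)},\qquad w_n=M_{nn}\quad\text{(quantities)}.
\]
With $W=\diag(w_n)$, the unique second-stage equilibrium is $q=(M+W)^{-1}\delta$. Revenue is $R_n=w_nq_n^2$ and profit is $\pi_n=R_n-\frac12x_n'C_nx_n$. An \emph{equilibrium} is a pure Nash equilibrium of the design game with payoffs $\pi_n$.

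A firm is \emph{active} if $x_n\ne0$. The zero design earns zero, so best responses earn non-negative profit. Replacing $x_n$ by $-x_n$ reverses the signs of $p_n$ and $q_n$ and changes no payoff. Equilibrium prices and quantities can therefore be taken non-negative.

Let $\lambda=b-\sum_nq_nx_n$, the consumer's marginal valuation of the attributes. Since $p_n=x_n'\lambda-q_n$,
\begin{equation}\label{basic}
(1+w_n)q_n=x_n'\lambda,\qquad \sum_n(q_n^2+R_n)=\lambda'(b-\lambda)\le\tfrac14\|b\|^2 .
\end{equation}
In particular $\|\lambda\|\le\|b\|$, and each firm's best responses lie in a ball that does not depend on its rivals' designs.

\subsection{The Design Problem of One Firm}

Write $A\preceq B$ if $B-A$ is positive semidefinite.

\begin{lemma}\label{resid}
Fix the rivals of firm $n$, write $x=x_n$, and let $T=\big(I+\sum_{m\ne n}x_mx_m'/(1+w_m)\big)^{-1}$. Then
\begin{equation}\label{res}
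w_n=1+x'Ax,\quad \lambda=T(b-q_nx),\quad q_n=\frac{x'Tb}{2+x'(A+T)x},\quad R_n\le\tfrac14(x'Tb)^2 .
\end{equation}
Under quantity competition, $A=I\succeq T$ and $T$ does not depend on $x$. Under price competition, $A=(I+\sum_{m\ne n}x_mx_m')^{-1}\preceq T\preceq I$, and $T$ depends on $x$ through
\begin{equation}\label{slope}
\frac1{w_m}=1-x_m'Ax_m+\frac{(x_m'Ax)^2}{1+x'Ax}.
\end{equation}
\end{lemma}

The next lemma solves the firm's problem when $T$ is held fixed. Both existence results rest on it.

\begin{lemma}\label{sos}
Let $A,T,C$ be positive definite, with $T\preceq A$ or $A\preceq T$, and let $a\in\mathbb R^K$. Put
\[
q(x)=\frac{x'a}{2+x'(A+T)x},\qquad f(x)=(1+x'Ax)q(x)^2-\tfrac12x'Cx .
\]
Let $x_*$ be a stationary point of $f$ with $q_*=q(x_*)\ne0$. Define
\[
\nu=\frac{2(1+x_*'Ax_*)}{2+x_*'(A+T)x_*},\qquad H=\nu(A+T)-A .
\]
For any $(x,q)\in\mathbb R^K\times\mathbb R$, write $y=qx$, $y_*=q_*x_*$, $\zeta=x-(q/q_*)x_*$, and
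\[
\mathcal L(x,q)=(1+x'Ax)q^2-\tfrac12x'Cx+\nu\big[y'a-2q^2-y'(A+T)y\big].
\]
Then $\mathcal L(x,q(x))=f(x)$, $\;2\nu-1=x_*'Cx_*/(2q_*^2)$, the matrix $H$ is positive definite, and
\begin{equation}\label{identity}
f(x_*)-\mathcal L(x,q)=(y-y_*)'H(y-y_*)+\tfrac12\zeta'C\zeta .
\end{equation}
In particular, $\pm x_*$ are the only global maximisers of $f$.
\end{lemma}

\section{Product Design under Monopoly}

The benchmark is a monopolist owning all $N$ technologies. After optimal pricing it earns $\Pi(X)=\frac14\delta'M^{-1}\delta-\frac12\sum_nx_n'C_nx_n$. Let
\[
\mathcal E=\{\mu\in\mathbb R^K:\ \mu'C_n^{-1}\mu\le2\ \text{ for all }n\},
\]
and let $\hat\lambda$ be the point of $\mathcal E$ nearest to $b$. Technology $n$ is \emph{binding} if $\hat\lambda'C_n^{-1}\hat\lambda=2$.

\begin{proposition}\label{mono}
Maximal monopoly profit is $\hat\Pi=\frac14\|b-\hat\lambda\|^2$. The optimal profiles are those with $x_n=\sigma_nC_n^{-1}\hat\lambda$, where $\sigma_n=0$ unless $n$ is binding, and $b-\hat\lambda=2\sum_n\sigma_n^2C_n^{-1}\hat\lambda$. Each supplies the attribute bundle $X'q=\frac12(b-\hat\lambda)$. Some optimal profile has at most $K$ active goods.
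\end{proposition}

\begin{proof}
We have $\delta'M^{-1}\delta=\min_\mu\{\|b-\mu\|^2+\|X\mu\|^2\}$, attained only where $b-\mu=X'X\mu$. Taking $\mu=\hat\lambda$,
\[
\Pi(X)\le\tfrac14\|b-\hat\lambda\|^2+\sum_n\big[\tfrac14(x_n'\hat\lambda)^2-\tfrac12x_n'C_nx_n\big].
\]
By Cauchy--Schwarz each bracket is at most zero. It is zero exactly when $x_n=0$, or $n$ is binding and $x_n$ is parallel to $C_n^{-1}\hat\lambda$. Equality throughout is therefore equivalent to the stated conditions.

Since $0$ is interior to $\mathcal E$, the Kuhn--Tucker conditions for the projection provide such weights $\sigma_n^2$. Carath\'eodory's theorem for cones allows all but $K$ of them to be zero. Finally, $X'q=\frac12X'M^{-1}Xb=\frac12\big(b-(I+X'X)^{-1}b\big)=\frac12(b-\hat\lambda)$.
\end{proof}

This corrects Proposition 8 of Rodrigues (2026a), by which cost heterogeneity leaves a single good. Take $C_1=\diag(1,4)$, $C_2=\diag(4,1)$ and $b=(2,2)'$. Then $\hat\lambda=\sqrt{8/5}\,(1,1)'$, and every optimum uses both goods, with orientations $(4,1)$ and $(1,4)$. By continuity, one good is also strictly worse at all nearby parameters.

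\section{Product Design under Quantity Competition}

\begin{proposition}\label{cournot}
Let $N$, $K$, $b$ and the positive definite matrices $C_n$ be arbitrary, and let firms compete in quantities.
\begin{enumerate}
\item[(i)] Best responses are unique up to sign, and an equilibrium exists.
\item[(ii)] Every equilibrium remains one if firm $n$ may offer any finite number of goods, paying $\frac12x'C_nx$ for each.
\item[(iii)] Take an equilibrium with non-negative outputs. Suppose that, at the same designs, second-stage outputs would stay non-negative if any one firm withdrew. Then it is also an equilibrium of the single-product game in which outputs must be non-negative.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{resid}, profit is the function $f$ of Lemma \ref{sos}, with $A=I$ and $a=Tb$. A maximiser exists because revenue is bounded. A non-zero maximiser covers a positive cost, so it has $q_*\ne0$, and Lemma \ref{sos} makes it unique up to sign. Hence exactly one best response satisfies $x'a\ge0$. This selection is bounded and has a closed graph, so it is continuous. Brouwer's theorem gives an equilibrium.

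(ii) Let a firm deviate to goods $x_i$, and let $q_i$ be their second-stage outputs. Put $y=\sum_iq_ix_i$ and $\bar q=(\sum_iq_i^2)^{1/2}$. The firm's first-order conditions are $x_i'(\lambda-y)=2q_i$, and its revenue is $\bar q^2+\|y\|^2$. If $\bar q=0$ it earns nothing. Otherwise the single good $\bar x=y/\bar q$ satisfies $\bar x'(\lambda-y)=2\bar q$. Offering $\bar x$ alone thus leads to output $\bar q$, the same $\lambda$ and the same revenue. By Cauchy--Schwarz, $\bar x'C_n\bar x\le\sum_ix_i'C_nx_i$. So the deviation is no better than one with a single good.

(iii) Constrained subgames have equilibria, since their conditions form a linear complementarity problem with the positive definite matrix $M+W$. Let firm $n$ deviate to $x$ and sell $q\ge0$, and put $y=qx$. Stars denote original values and $\Delta$ denotes changes. For $m\ne n$ put $\beta_m=\max\{-x_m'\lambda,0\}$, and let $g=\sum_{m\ne n}\beta_mx_m/(1+w_m)$. The second-stage conditions give
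\[
(1+w_m)q_m=x_m'\lambda+\beta_m,\quad \beta_mq_m=0,\quad \lambda=a-T(y+g),\quad y'\lambda=2q^2+\|y\|^2 .
\]
The hypothesis says that $x_m'a\ge0$, so $g'a\ge0$. From $\Delta y=-\Delta\lambda-\sum_{m\neq n}x_m\Delta q_m$,
\begin{equation}\label{mon}
\Delta y'\Delta\lambda=-\|\Delta\lambda\|^2-\sum_{m\neq n}(1+w_m)(\Delta q_m)^2+\sum_{m\neq n}\beta_m\Delta q_m\le-g'\lambda_* .
\end{equation}

If $n$ was active, its new profit is $\mathcal L(x,q)-\nu y'Tg$. Using $-Tg=\Delta\lambda+T\Delta y$, $\;Ty_*=a-\lambda_*$ and (\ref{mon}),
\[
-y'Tg=\Delta y'T\Delta y+\Delta y'\Delta\lambda-g'(a-\lambda_*)\le\Delta y'T\Delta y .
\]
Since $H-\nu T=(\nu-1)I$ and $\nu\ge1$, identity (\ref{identity}) shows that the firm does not gain.

If $n$ was inactive, then $\lambda_*=a$, and (\ref{mon}) gives $2q^2+\|y\|^2\le y'a$. Its revenue $(1+\|x\|^2)q^2$ is then at most $\frac14(x'a)^2$. This is at most $\frac12x'C_nx$, because small multiples of $x$ were not profitable in the unconstrained game.
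\end{proof}

\section{Product Design under Price Competition}

\subsection{Thick Markets}

A market is \emph{$r$-thick} if, for every firm $n$, at least $r$ firms $m$, counting $n$, satisfy $C_m\preceq(1+1/r)C_n$. One example is a market in which each of several unrelated technologies is held by $r$ firms. Scaling $b$ by $\alpha$ and every $C_n$ by $\alpha^2$ only rescales profits, so for $b\ne0$ we may take $\|b\|=1$.

\begin{proposition}\label{thick}
Let $L\ge1$, $\|b\|=1$ and $C_n\succeq I/L$ for all $n$. There are constants $r_0$ and $c$, depending only on $L$, such that every $r$-thick market with $r\ge r_0$ has an equilibrium under price competition. In every equilibrium $X$ of such a market:
\begin{enumerate}
\item[(i)] The attribute bundle $X'q$ is within $c/\sqrt r$ of $b-\hat\lambda$, which is twice the monopolist's.
\item[(ii)] Each active firm has $\hat\lambda'C_n^{-1}\hat\lambda\ge2-c/\sqrt r$, and a multiple of its design is within $c/\sqrt r$ of $C_n^{-1}\hat\lambda$.
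\item[(iii)] The profile $X/\sqrt2$ is nearly optimal for the monopolist: $\Pi(X/\sqrt2)\ge\hat\Pi-c/r$.
\end{enumerate}
\end{proposition}

In this subsection and in the proof of the next lemma, the constants in $O(\cdot)$ depend only on $L$.

\begin{lemma}\label{small}
Let $\|b\|=1$, $C_n\succeq I/L$ and $\sum_{m\ne n}\|x_m\|^2\le L$. Let $a$ be the value of $\lambda$ when $x_n=0$.
\begin{enumerate}
\item[(a)] For every design $x$ of firm $n$, $\;R_n=\frac14(x'a)^2+O(\|x\|^4)$ and $\|\lambda-a\|=O(\|x\|^2)$.
\item[(b)] There is $\eta>0$, depending only on $L$, such that if $\|x_m\|^2\le\eta$ for all $m\ne n$, then firm $n$ has exactly one best response with $x'a\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{thick}]
\emph{Step 1: in equilibrium all firms are small.} Take any equilibrium. Costs do not exceed revenues, so (\ref{basic}) gives $\sum_n\|x_n\|^2\le L/2$. Put $\Theta_n=\frac12\lambda'C_n^{-1}\lambda$.

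Fix a firm $m$, with its vector $a$ from Lemma \ref{small}, and let $\theta=\frac12a'C_m^{-1}a$. Suppose $\theta>1$. The design $\sqrt{t/\theta}\,C_m^{-1}a$ costs $t$ and has squared norm at most $2Lt$. By Lemma \ref{small}(a) it earns at least $(\theta-1)t-c_1t^2$, where $c_1>0$ depends only on $L$. Maximising over $t$ gives $\pi_m\ge(\theta-1)^2/(4c_1)$.

In the other direction, Cauchy--Schwarz and $\frac12x_m'C_mx_m\le R_m\le\frac14\|x_m\|^2$ give
\[
\pi_m\le(\theta-1)\tfrac12x_m'C_mx_m+O(\|x_m\|^4)\le\tfrac14(\theta-1)\|x_m\|^2+O(\|x_m\|^4).
\]
Hence $\theta\le1+O(\|x_m\|^2)$, which is also true if $\theta\le1$. Lemma \ref{small}(a) gives the same bound for $\Theta_m$.

Now fix $n$. Among the $r$ firms with $C_m\preceq(1+1/r)C_n$, one has $\|x_m\|^2\le L/(2r)$. Since $\Theta_n\le(1+1/r)\Theta_m$,
\begin{equation}\label{up}
\Theta_n\le1+O(1/r)\quad\text{for all }n.
\end{equation}
If $n$ is active, then $\frac12x_n'C_nx_n\le R_n=w_n(x_n'\lambda)^2/(1+w_n)^2$. Cauchy--Schwarz yields
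\begin{equation}\label{low}
\Theta_n\ge\frac{(1+w_n)^2}{4w_n}=1+\frac{(w_n-1)^2}{4w_n}.
\end{equation}
Here $w_n\le1+L$ and $w_n-1\ge\|x_n\|^2/(1+L)$. So $\max_n\|x_n\|^2=O(r^{-1/2})$. Choose $r_0$ to make this bound at most $\eta/2$.

\emph{Step 2: existence.} Let
\[
\mathcal D=\Big\{X:\ \sum_n\|x_n\|^2\le L,\ \ \max_n\|x_n\|^2\le\eta\Big\}.
\]
Choose a continuous $\rho:\mathcal D\to[0,1]$ that equals $0$ on $\mathcal D/\sqrt2$ and $1$ on the boundary of $\mathcal D$. Let $B(X)$ be the profile of best responses from Lemma \ref{small}(b) when the cost matrices are $C_n+\rho(X)I$, with firms treating $\rho(X)$ as given. This map is bounded with a closed graph, hence continuous. Compose it with the projection onto the convex set $\mathcal D$, and let $X$ be a Brouwer fixed point.

On the boundary $B(X)=0$, because revenue is at most $\frac14\|x\|^2$. So $X$ is interior, and therefore $X=B(X)$. Thus $X$ is an equilibrium for the costs $C_n+\rho(X)I$. That market is also $r$-thick, with the same $L$. By Step 1, $X\in\mathcal D/\sqrt2$. Hence $\rho(X)=0$, and $X$ is an equilibrium of the original market.

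\emph{Step 3: the product line.} In any equilibrium, $x_n'C_nx_n\le2w_nq_n^2$. Since $\hat\lambda\in\mathcal E$,
\[
q_nx_n'\hat\lambda\le|q_n|\sqrt{2x_n'C_nx_n}\le2\sqrt{w_n}\,q_n^2\le(1+w_n)q_n^2=q_nx_n'\lambda .
\]
Summing gives $(b-\lambda)'(\hat\lambda-\lambda)\le0$. By (\ref{up}), shrinking $\lambda$ gives a point $\mu\in\mathcal E$ with $\|\lambda-\mu\|=O(1/r)$. The projection satisfies $(b-\hat\lambda)'(\mu-\hat\lambda)\le0$ and $\|b-\hat\lambda\|\le1$. Therefore
\[
\|\lambda-\hat\lambda\|^2=(b-\lambda)'(\hat\lambda-\lambda)+(b-\hat\lambda)'(\lambda-\hat\lambda)\le(b-\hat\lambda)'(\lambda-\mu)=O(1/r).
\]
As $X'q=b-\lambda$, this proves (i). With (\ref{low}) it also proves the first claim in (ii).

Rescale an active design to a vector $d$ with $d'C_nd=2$ and $d'\lambda\ge0$. From $\frac14(x_n'\lambda)^2\ge R_n\ge\frac12x_n'C_nx_n$ we get $d'\lambda\ge2$. Hence
\[
(d-C_n^{-1}\lambda)'C_n(d-C_n^{-1}\lambda)\le2(\Theta_n-1)=O(1/r),
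\]
and (ii) follows from $C_n\succeq I/L$ and (i).

Finally, let the monopolist choose designs $X/\sqrt2$ and sell $q/\sqrt2$. Write $Y=b-\lambda$. By (\ref{basic}) it earns at least
\[
\tfrac12b'Y-\tfrac14\|Y\|^2-\tfrac12\sum_n(q_n^2+R_n)=\tfrac14\|Y\|^2 .
\]
Since $\|Y\|\ge\|b-\mu\|-O(1/r)\ge\|b-\hat\lambda\|-O(1/r)$, this proves (iii).
\end{proof}

\subsection{Unrestricted Asymmetry}

\begin{proposition}\label{anything}
Given a Boolean formula in conjunctive normal form with $m$ variables, one can construct in polynomial time a market with rational data, $N=K$, and $m$ designated firms, with the following property. Under price competition, a vector in $\{0,1\}^m$ records which designated firms are active in some equilibrium if and only if it satisfies the formula.

Consequently every subset of $\{0,1\}^m$ arises in this way, and deciding whether an equilibrium exists is NP-hard when $N$ and $K$ are part of the input.
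\end{proposition}

The construction uses \emph{incumbents} $j$ and \emph{entrants} $i,k$. These are only labels, and all firms move simultaneously. There is one attribute per firm, with unit vectors $e_n$. Take numbers $|h_{ij}|\le1$, $|\ell_i|\le3$ and $\kappa_i\in[\frac12,3]$. For small $\eps>0$ set
\[
d_j=e_j,\qquad d_i=e_i+\eps\sum_jh_{ij}e_j,\qquad b_j=8,\qquad b_i=2\eps^3\ell_i-4\eps\sum_jh_{ij}.
\]
Each design is uniquely $x_n=\sigma_nd_n+\xi_n$, where the $n$-th coordinate of $\xi_n$ is zero. Its cost is
\[
c_n\sigma_n^2+\Lambda\|\xi_n\|^2,\qquad c_j=\eps^{20},\quad c_i=\eps^6\kappa_i,
\]
a positive definite quadratic form. Put $z_n=\sigma_n/\sqrt{1+\sigma_n^2}$ and $t_n=z_n^2\in[0,1)$. By (\ref{basic}), best responses lie in
\[
\mathcal B_n=\{c_n\sigma_n^2\le\|b\|^2,\ \ \Lambda\|\xi_n\|^2\le\|b\|^2\},
\]
which is compact and convex in the coordinates $(z_n,\xi_n)$.

From here on, and in the proof of the next lemma, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $N$. ``Small $\eps$'' means smaller than the reciprocal of such a polynomial.

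\begin{lemma}\label{gadget}
There is an absolute integer $P$ such that, for $\Lambda=\eps^{-P}$ and small $\eps$, the following hold on $\prod_n\mathcal B_n$.
\begin{enumerate}
\item[(a)] Each incumbent's best response is unique up to sign and has $|z_j|\ge1-\eps^8$.
\item[(b)] If every incumbent has $z_j\ge1-\eps^8$, then $\eps^{-6}(\pi_i+\Lambda\|\xi_i\|^2)=u_i(t)+O(\eps^2)$, where
\begin{equation}\label{reduced}
u_i(t)=t_i\Big(\ell_i+\sum_k\tau_{ik}t_k\Big)^2-\frac{\kappa_it_i}{1-t_i},\qquad \tau_{ik}=-\sum_jh_{ij}h_{kj}^2 .
\end{equation}
The first two $z_i$-derivatives of the error are also $O(\eps^2)$. A best response of $i$ maximises $u_i$ over $t_i\in[0,1)$ to within $O(\eps^2)$.
\item[(c)] Wherever $\partial^2\pi_n/\partial z_n^2\le-\eps^7$, the Hessian of $\pi_n$ in $(z_n,\xi_n)$ is negative definite.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{anything}]
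\emph{Step 1: a system of rules.} Give each entrant a list of requirements, each stating that some other entrant is active, or that it is inactive. Call a pattern $\alpha$ of activity \emph{stable} if $\alpha_i=1$ exactly when all the requirements of $i$ hold.

For each variable, create two entrants, each requiring that the other be active. Designate one of them, and read its activity as the value of the variable. For each clause, create two more entrants. The first requires that every literal of the clause be false and that the second be inactive. The second requires that the first be active.

If the clause is satisfied, the only stable choice is for both to be inactive. If it is violated, no choice is stable. Stable patterns therefore correspond exactly to satisfying assignments.

\emph{Step 2: the market.} Let $\omega>0$ be small. For each entrant $i$, add an incumbent with $h_{ij}=-1$, which contributes $1$ to $\tau_{ii}$. For each requirement of $i$ about $k$, let $s=1$ if it asks for activity and $s=-1$ otherwise. Add four incumbents with
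\[
(h_{ij},h_{kj})=(-s\omega,\omega),\quad(-s\omega,-\omega),\quad(s\omega,0),\quad(s\omega,0).
\]
All other loadings are zero. These four add $2s\omega^3$ to $\tau_{ik}$ and nothing to any other entry. Each list has at most $N/4$ requirements.

Let $f_i(\alpha)$ count the failed requirements of $i$. It is a sum of terms $\alpha_k$ and $1-\alpha_k$, so it extends to an affine function. Take $\kappa_i=\frac12$ and $\ell_i=\frac12+\omega^3(\frac12-f_i(0))$. With $g_i=\omega^3(\frac12-f_i(2t))$, equation (\ref{reduced}) becomes
\begin{equation}\label{peaks}
u_i=U(t_i)+g_it_i(1+2t_i+g_i),\qquad U(t)=-\frac{t(1+t)}{1-t}\Big(t-\frac12\Big)^2 .
\end{equation}
The term $g_i$ does not depend on $t_i$, and $|g_i|\le N\omega^3$.

\emph{Step 3: best responses obey the rules.} The function $U$ has two maximisers, $0$ and $\frac12$. Its second derivatives with respect to $z$ at these points are $-\frac12$ and $-6$. Let $\gamma=c_0/N$. Call $\{t\le\gamma\}$ the \emph{low region} and $\{|t-\frac12|\le\gamma\}$ the \emph{high region}. Fix the absolute constant $c_0\le\frac14$ so that $\partial_z^2U\le-\frac14$ on both. Outside them, $U\le-\gamma^2/4$.

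Choose $\omega$ with $N\omega^3\le\gamma^2/1000$. Then $\partial_z^2u_i\le-\frac18$ on both regions, and $u_i\le-\gamma^2/5$ outside them. Choose $\eps$ small enough that the errors in Lemma \ref{gadget}(b) are below $\omega^3/20$. Since $t_i=0$ gives $u_i=0$, an entrant's best response lies in one of the two regions whenever all incumbents have $z_j\ge1-\eps^8$.

Suppose also that the other entrants lie in these regions, and let $\alpha$ record which are high. Then $|f_i(2t)-f_i(\alpha)|\le\frac14$, and there are two cases.
\begin{itemize}
\item If $f_i(\alpha)=0$, then $g_i\ge\omega^3/4$. We have $u_i\ge g_i$ at $t_i=\frac12$, and $u_i\le g_i/2$ on the low region. Best responses are high.
\item If $f_i(\alpha)\ge1$, then $g_i\le-\omega^3/4$. We have $u_i=0$ at $t_i=0$, and $u_i\le g_i/2$ on the high region. Best responses are low.
\end{itemize}
By Lemma \ref{gadget}(b) and (c), $\pi_i$ is strictly concave in $(z_i,\xi_i)$ on the low region, and on the part of the high region with $z_i>0$. In the first case the best response is therefore unique up to sign. In the second it is exactly $x_i=0$, because $\pi_i$ is even.

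\emph{Step 4: equilibria.} In any equilibrium, choose signs so that all $z_n\ge0$. Lemma \ref{gadget}(a) and Step 3 show that the active entrants are exactly the high ones, and that their pattern is stable.

Conversely, let $\alpha$ be stable. Within $\prod_n\mathcal B_n$, restrict incumbents to $z_j\ge1-\eps^8$, entrants with $\alpha_i=1$ to the high region with $z_i>0$, and the others to $x_i=0$. This set is compact and convex in $(z,\xi)$. Against each of its profiles, every firm has exactly one unrestricted best response that meets its restriction. The resulting map has a closed graph, so it is continuous. Brouwer's theorem gives an equilibrium with pattern $\alpha$.

The number $N$ is linear in the size of the formula, and $1/\omega$ and $1/\eps$ can be integers polynomial in $N$. The construction thus takes polynomial time. Every subset of $\{0,1\}^m$ is the solution set of some formula, and satisfiability is NP-hard.
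\end{proof}

\subsection{Discussion}

The coefficient $\tau_{ik}$ explains Proposition \ref{anything}. Whether product $k$ is a substitute or a complement for product $j$, its presence makes demand for $j$ more price-sensitive. The price of $j$ falls in proportion to $h_{kj}^2$. This helps or hurts product $i$ according to the sign of $h_{ij}$. One loading enters squared and the other linearly, so $\tau_{ik}$ and $\tau_{ki}$ can be chosen independently. Symmetry of the demand system imposes no symmetry on design incentives.

In thick markets, by contrast, Proposition \ref{thick} identifies who survives. Fix finitely many technologies and give each to $r$ firms. For large $r$, part (ii) implies that only binding technologies are active.

Generically at most $K$ technologies bind. For any $K+1$ of them, the image of $\mu\mapsto(\frac12\mu'C_n^{-1}\mu)_n$ is a null set in $\mathbb R^{K+1}$. So for almost all positive rescalings of the cost matrices, no point lies on $K+1$ of the ellipsoid boundaries. The number of attributes then bounds the number of surviving technologies, although there are no fixed costs.

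\section{Product Entry}

The two modes of competition also differ for a single firm facing given rival designs.

\begin{proposition}\label{entry}
Fix the incumbents' designs, and let $a$ be the value of $\lambda$ before entry. Under quantity competition, an entrant with cost matrix $C$ has a strictly profitable design if and only if $a'C^{-1}a>2$. Under price competition, deciding whether it has one is NP-hard when $N$ and $K$ are part of the input.
\end{proposition}

\begin{proof}
Under quantity competition, (\ref{res}) gives $R\le\frac14(x'a)^2$, and the bound is asymptotically attained along each ray as $x\to0$. The first claim follows by Cauchy--Schwarz.

For the second, take a graph with at least one edge and clique number $\omega_G$. Give $z\in\mathbb R^m$ one coordinate per vertex and one per edge. Let $Q(z)=24\sum z_iz_kz_{ik}$, summed over edges $\{i,k\}$. By Motzkin and Straus (1965), the maximum of the edge sum $\sum v_iv_k$ over probability vectors $v$ is $\frac12(1-1/\omega_G)$. If the vertex coordinates of a unit vector have squared norm $\theta$, Cauchy--Schwarz in the edge coordinates makes the best value of $Q^2$ equal to $288\,\theta^2(1-\theta)(1-1/\omega_G)$. Hence
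\[
\max_{\|z\|=1}Q(z)^2=\tfrac{128}3(1-1/\omega_G).
\]
The identity
\[
24\alpha\beta\gamma=(\alpha+\beta+\gamma)^3+(\alpha-\beta-\gamma)^3+(\beta-\alpha-\gamma)^3+(\gamma-\alpha-\beta)^3
\]
writes $Q(z)=\sum_{j=1}^J(h_j'z)^3$, with four integer vectors $h_j$ per edge. We may delete isolated vertices, so that $m\le J$.

Use $J+m$ attributes and $J$ incumbents with designs $e_1,\dots,e_J$. Let $b=(32\cdot\mathbf 1,\,-24\eps\sum_jh_j)$. Write the entrant's design as $(v,u)\in\mathbb R^J\times\mathbb R^m$, with $v_j=\eps h_j'u+\xi_j$. Let its cost be $\eps^6\kappa\|u\|^2+\Lambda\|\xi\|^2$.

By Lemma \ref{resid}, the entrant has $w=1+\|u\|^2+\frac12\|v\|^2$, and $T$ is diagonal. Its last $m$ entries are $1$, and $T_{jj}=\frac34-v_j^2/(16w+4v_j^2)$ for $j\le J$. At $\xi=0$, therefore, $x'Tb=-8\sum_jv_j^3/(4w+v_j^2)$. With $z=u/\sqrt{1+\|u\|^2}$ and $t=\|z\|^2$, revenue is
\[
R_0=\eps^6\big[Q(z)^2+O(\eps^2)t^3\big].
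\]
Since $t^3/\|u\|^2=t^2(1-t)$ has maximum $\frac4{27}$,
\[
\sup_{u\ne0}\frac{R_0}{\eps^6\|u\|^2}=\tfrac{512}{81}(1-1/\omega_G)+O(\eps^2).
\]
For an integer $3\le k\le m$, put $\kappa=\frac{512}{81}\big(1-\frac1{k-1/2}\big)$ and take $\eps$ small. If $\omega_G\ge k$, some design with $\xi=0$ is strictly profitable.

If $\omega_G<k$, then $(1+\eps)R_0\le\eps^6\kappa\|u\|^2$ for all $u$. On designs costing at most $\|b\|^2$, the function $\sqrt R=|\sqrt w\,q|$ is Lipschitz with constant $\eps^{-P_1}$, for an absolute $P_1$ and any $\Lambda\ge1$. This follows from the derivative bounds in the proof of Lemma \ref{gadget}. Thus
\[
R\le(1+\eps)R_0+(1+1/\eps)\eps^{-2P_1}\|\xi\|^2 .
\]
With $\Lambda=\eps^{-2P_1-2}$, no design is strictly profitable. This is a polynomial reduction from the NP-hard clique problem.
\end{proof}

\section{Numerical Example}

\begin{proposition}\label{three}
With $N=K=3$, there is a non-empty open set of parameters $(b,C_1,C_2,C_3)$ for which no equilibrium exists under price competition.
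\end{proposition}

\begin{proof}
Use the market of Section 6.2 with one incumbent and two entrants. Entrant 1 makes an accessory, with $(h_1,\ell_1,\kappa_1)=(-1,\frac25,\frac12)$. Entrant 2 makes a substitute, with $(h_2,\ell_2,\kappa_2)=(1,2,\frac94)$. Equation (\ref{reduced}) reads
\[
u_1=t_1\big(\tfrac25+t_1+t_2\big)^2-\frac{t_1}{2(1-t_1)},\qquad u_2=t_2(2-t_1-t_2)^2-\frac{9t_2}{4(1-t_2)}.
\]
The first payoff has the form (\ref{peaks}) with $g_1=t_2-\frac1{10}$. A best response of entrant 1 is therefore either $t_1=0$, which needs $t_2\le\frac1{10}$, or some $t_1\ge\frac12$, which needs $t_2\ge\frac1{10}$.

If $t_1=0$, then on $[0,\frac1{10}]$
\[
\frac{\partial u_2}{\partial t_2}=(2-t_2)(2-3t_2)-\frac9{4(1-t_2)^2}\ge3.23-\tfrac{25}9>0,
\]
so entrant 2 chooses $t_2>\frac1{10}$. If $t_1\ge\frac12$, then $u_2<0$ for all $t_2>0$, so it chooses $t_2=0$. The game $(u_1,u_2)$ thus has no pure equilibrium.

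Suppose the market had equilibria along a sequence $\eps\to0$. By Lemma \ref{gadget}, each $t_i$ would be within $O(\eps^2)$ of optimal for $u_i$, and hence bounded away from $1$. A limit point would be an equilibrium of $(u_1,u_2)$. So the market has no equilibrium for small $\eps$.

Finally, payoffs are continuous in the parameters and equilibria are locally bounded. The set of parameters with an equilibrium is therefore closed, and its complement is open.
\end{proof}

The accessory's entry lowers the incumbent's price and drives out the substitute. Without the substitute, the incumbent's price is too high for the accessory to pay. Once the accessory leaves, the substitute returns and the accessory pays again. Both squared terms are squares of positive numbers, so this cycle does not rely on negative sales.

\section{Discussion and Conclusion}

In characteristics-based linear demand, the existence of a design equilibrium turns on whether one firm's design can move its rivals' mark-up rules. Under quantity competition it cannot, and existence holds for all quadratic costs. Under price competition, thick markets have equilibria, and one convex projection approximates them all. Outside thick markets, no polynomial-time test of the primitives characterises existence unless $\mathrm P=\mathrm{NP}$.

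The results have limits. I do not prove uniqueness of equilibrium or compute $r_0$. Non-negativity constraints after deviations are treated only in Proposition \ref{cournot}(iii). The negative results use complementary goods and very unequal costs. Whether price competition always admits an equilibrium with two firms, or with two attributes, remains open, as do the cases of demand shocks and heterogeneous consumers.

\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ansari, A., Economides, N., and Steckel, J. (1998). The max-min-min principle of product differentiation. Journal of Regional Science, 38(2), 207--230.

Barigozzi, F., and Ma, C. (2018). Product differentiation with multiple qualities. International Journal of Industrial Organization, 61, 380--412.

Ben-Tal, A., and Teboulle, M. (1996). Hidden convexity in some nonconvex quadratically constrained quadratic programming. Mathematical Programming, 72, 51--63.

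Hart, O. (1979). Monopolistic competition in a large economy with differentiated commodities. Review of Economic Studies, 46(1), 1--30.

Irfan, M., and Ortiz, L. (2014). On influence, stable behavior, and the most influential individuals in networks: A game-theoretic approach. Artificial Intelligence, 215, 79--119.

Irmen, A., and Thisse, J. (1998). Competition in multi-characteristics spaces: Hotelling was almost right. Journal of Economic Theory, 78(1), 76--102.

Lancaster, K. (1966). A new approach to consumer theory. Journal of Political Economy, 74, 132--157.

Matsumura, T., and Matsushima, N. (2009). Cost differentials and mixed strategy equilibria in a Hotelling model. Annals of Regional Science, 43(1), 215--234.

Miyashita, M. (2026). Characteristics design: A hedonic approach to optimal product differentiation. arXiv:2601.21573.

Motzkin, T., and Straus, E. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. Canadian Journal of Mathematics, 17, 533--540.

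Nesterov, Y. (2003). Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

Novshek, W. (1980). Cournot equilibrium with free entry. Review of Economic Studies, 47(3), 473--486.

Pellegrino, B. (2025). Product differentiation and oligopoly: A network approach. American Economic Review, 115(4), 1170--1225.

Rodrigues, A. (2026a). Endogenous product design: A linear demand approach. arXiv:2602.02833.

Rodrigues, A. (2026b). Linear demand systems are consistent with discrete choice. arXiv:2610.13785.

Swan, P. (1970). Durability of consumption goods. American Economic Review, 60(5), 884--894.

Voelkening, D. (2026). Product design in an hedonically differentiated duopoly. Working paper.

Vogel, J. (2008). Spatial competition with heterogeneous firms. Journal of Political Economy, 116(3), 423--466.

Ziss, S. (1993). Entry deterrence, cost advantage and horizontal product differentiation. Regional Science and Urban Economics, 23(4), 523--543.

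}

\appendix
\section{Appendix}
\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{resid}]
Substituting $q_m=x_m'\lambda/(1+w_m)$ for $m\ne n$ into the definition of $\lambda$ gives $\lambda=T(b-q_nx)$. Then (\ref{basic}) gives $q_n=x'Tb/(1+w_n+x'Tx)$. The revenue bound follows from $(1+w_n)^2\ge4w_n$.

Under quantity competition, $w_m=1+\|x_m\|^2$ for every $m$. Under price competition,
\[
(M^{-1})_{mm}=1-x_m'(I+X'X)^{-1}x_m,\qquad (I+X'X)^{-1}=A-\frac{Axx'A}{1+x'Ax}.
\]
This gives $w_n=1+x'Ax$ for $m=n$, and (\ref{slope}) for $m\ne n$. The matrix inequalities hold because $0<1/(1+w_m)<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sos}]
The bracket in $\mathcal L$ vanishes at $q=q(x)$, so $\mathcal L(x,q(x))=f(x)$. At $(x_*,q_*)$,
\[
\partial_q\mathcal L=2q_*(1+x_*'Ax_*)-\nu q_*\big(2+x_*'(A+T)x_*\big)=0 .
\]
The chain rule then gives $\nabla_x\mathcal L=\nabla f=0$ there. Rewrite
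\[
\mathcal L=\nu a'y-y'Hy-(2\nu-1)q^2-\tfrac12x'Cx .
\]
The two stationarity conditions become $\nu a-2Hy_*=Cx_*/q_*$ and $2\nu-1=x_*'Cx_*/(2q_*^2)$. Substituting them,
\[
\mathcal L=y_*'Hy_*-(y-y_*)'H(y-y_*)+\frac q{q_*}x'Cx_*-\frac{q^2}{2q_*^2}x_*'Cx_*-\tfrac12x'Cx .
\]
The last three terms sum to $-\frac12\zeta'C\zeta$, which proves (\ref{identity}).

If $T\preceq A$, then $\nu\ge1$ and $H\succeq T$. If $A\preceq T$, then $H\succeq(2\nu-1)A$, with $2\nu-1>0$. In both cases $H$ is positive definite. Finally,
\begin{equation}\label{rank}
xx'-x_*x_*'=x\zeta'+(y-y_*)x_*'/q_* .
\end{equation}
So the right side of (\ref{identity}) vanishes only if $x=\pm x_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{small}]
Put $\chi=\sum_{m\ne n}\|x_m\|^4\le L^2$. Work on the convex set $\{Z\succeq0:\tr Z\le L\}$, with the trace norm $\|\cdot\|_1$. Define $T(Z)$ as in Lemma \ref{resid}, with
\[
\frac1{w_m}=1-x_m'Ax_m+\frac{x_m'AZAx_m}{1+\tr AZ}.
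\]
This expression is positive, and its first two derivatives in $Z$ are $O(\|x_m\|^2)$. The same bound holds for the derivatives of $1/(1+w_m)$. Since $0\preceq T\preceq I$, the first two derivatives of $T(Z)$ are $O(\chi)$ in operator norm. Note that $a=T(0)b$.

(a) For $\|x\|^2\le L$ we have $T(xx')=T(0)+O(\|x\|^2)$, and both claims follow from (\ref{res}). For larger $x$ they follow from $R_n\le\frac14\|x\|^2$ and $\|a\|,\|\lambda\|\le1$.

(b) Define
\[
F(Z,T)=\frac{(1+\tr AZ)\,b'TZTb}{\big(2+\tr(A+T)Z\big)^2},\qquad \psi(Z)=F(Z,T(Z))-F(Z,T(0)).
\]
Then $R_n=F(xx',T(0))+\psi(xx')$. For $0\preceq T\preceq I$, the derivatives of $F$ up to third order are $O(1)$. So the first two derivatives of $\psi$ are $O(\chi)$, and $\psi(0)=0$. Also $\chi\le\eta L$, which we may make as small as needed.

Best responses exist and have $\|x\|^2\le L/2$. If zero is the only one, there is nothing to prove. Otherwise let $x_*\ne0$ be one, and put $Z_*=x_*x_*'$. Let $G$ be the symmetric gradient of $\psi$ at $Z_*$. Its operator norm is $O(\chi)$, so $\tilde C=C_n-2G\succeq I/(2L)$.

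The point $x_*$ is stationary for the function $f$ of Lemma \ref{sos} with data $(A,T(0),\tilde C,a)$. In the notation of that lemma,
\[
\frac{\|x_*\|^2}{2L}\le R_n(x_*)\le(1+L)q_*^2+O(\chi)\|x_*\|^2 .
\]
Hence $q_*\ne0$ and $\|x_*\|/|q_*|=O(1)$. Also $|q_*|\le\|x_*\|/2$, so $2\nu-1\ge1/L$ and $H\succeq I/(L+L^2)$.

Let $\|x\|^2\le L$ and $Z=xx'$. By (\ref{identity}) and (\ref{rank}), $f(x_*)-f(x)\ge c_2\|Z-Z_*\|_1^2$, where $c_2>0$ depends only on $L$. Since $\pi_n(x)=f(x)+\psi(Z)-\tr GZ$, Taylor's theorem gives
\[
\pi_n(x_*)-\pi_n(x)\ge\big(c_2-O(\chi)\big)\|Z-Z_*\|_1^2 .
\]
For small $\eta$ the only best responses are $\pm x_*$. As $x_*'a\ne0$, exactly one has $x'a\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gadget}]
\emph{Revenues when all $\xi_n=0$.} Multiply $\delta_n$, and the $n$-th row and column of $M$, by $\sqrt{1-t_n}$. This changes the units of good $n$ and leaves revenues unchanged. In the new units,
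\[
\bar M_{nm}=(1-t_n)\mathbf 1_{n=m}+z_nz_md_n'd_m,\qquad \bar\delta_n=z_nd_n'b .
\]
These are polynomials in $(z,\eps)$, and $\bar M=I+O(\eps)$. So for small $\eps$, revenues extend smoothly to $z\in[-1,1]^N$, and their derivatives of any fixed order in $(z,\eps)$ are $O(1)$. Setting $\eps=0$ shows that
\begin{equation}\label{inc}
R_j=16z_j^2+O(\eps),
\end{equation}
with the same error in the first two derivatives.

Now put $z_j=1$ for every incumbent, and let $E_{ij}=\eps z_ih_{ij}$. Listing entrants first,
\[
\bar M=\begin{pmatrix}I+EE'&E\\E'&I\end{pmatrix},\qquad \bar M^{-1}=\begin{pmatrix}I&-E\\-E'&I+E'E\end{pmatrix}.
\]
So $\bar w_i=1$ and $1/\bar w_j=1+\eps^2\sum_kh_{kj}^2t_k$. With $\bar p_j=\bar w_j\bar q_j$, the system $(\bar M+\bar W)\bar q=\bar\delta$ reads
\[
\bar p_j=\frac{8-\sum_kE_{kj}\bar q_k}{2+\eps^2\sum_kh_{kj}^2t_k},\qquad 2\bar q_i=z_i\Big(b_i+\eps\sum_jh_{ij}\bar p_j\Big).
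\]
The first equation gives $\bar p_j=4-2\eps^2\sum_kh_{kj}^2t_k+O(\eps^4+\eps\max_k|\bar q_k|)$. In the second, the terms of order $\eps$ cancel by the choice of $b_i$. It follows that $\max_k|\bar q_k|=O(\eps^3)$, and then
\begin{equation}\label{ent}
\bar q_i=\eps^3z_i\Big(\ell_i+\sum_k\tau_{ik}t_k\Big)+O(\eps^5),\qquad R_i=\eps^6t_i\Big(\ell_i+\sum_k\tau_{ik}t_k\Big)^2+O(\eps^8).
\end{equation}
This identifies the Taylor coefficients of $R_i$ in $\eps$ up to order seven. By the bound on mixed derivatives, the first two $z_i$-derivatives of the remainder are also $O(\eps^8)$. Allowing $z_j\in[1-\eps^8,1]$ adds an error of the same order.

\emph{Restoring $\xi$.} On $\prod_n\mathcal B_n$, for any $\Lambda\ge1$, both $\|X\|$ and the first three derivatives of $\sigma_n$ in $z_n$ are bounded by a fixed power of $1/\eps$. Quantities and revenues are built from $X$ and $b$ by sums, products and three inversions, which satisfy
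\[
\|M^{-1}\|\le1,\qquad \|(M+W)^{-1}\|\le1,\qquad 1\le w_m\le1+\|x_m\|^2 .
\]
Hence their derivatives up to third order in $(z,\xi)$ are at most $\eps^{-P_0}$, for an absolute integer $P_0$.

Take $P=2P_0+22$. Then $\|\xi_n\|=O(\eps^{P_0+11})$. Setting all $\xi_n$ to zero therefore changes revenues, and their first two $z$-derivatives, by $O(\eps^{11})$. With (\ref{ent}) this gives the expansion in (b). Maximisers of $u_i$ have $t_i/(1-t_i)=O(1)$, so with $\xi_i=0$ they lie in $\mathcal B_i$. Comparing a best response with such a design gives the last claim in (b).

For (c), the $\xi_n$ block of the Hessian is at most $-\Lambda I$, and the cross block has norm at most $\eps^{-P_0}$. Since $\Lambda\eps^7>\eps^{-2P_0}$, the Hessian is negative definite.

For (a), let $R_j^1$ be the extended revenue at $z_j=1$, with all $\xi_n=0$ and the other $z_n$ fixed. The design with $z_j=1-\eps^{10}$ and $\xi_j=0$ costs at most $\eps^{10}$, and so earns at least $R_j^1-O(\eps^{10})$. By (\ref{inc}) and its derivative, any design with $|z_j|\le1-\eps^8$ earns at most $R_j^1-\eps^8$. So best responses have $|z_j|\ge1-\eps^8$.

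For $z_j\ge1-\eps^8$, the second $z_j$-derivative of cost is
\[
\eps^{20}\frac{2+6z_j^2}{(1-z_j^2)^3}\ge\frac1{4\eps^4},
\]
while that of revenue is $O(1)$. By (c), profit is strictly concave in $(z_j,\xi_j)$ on this part of $\mathcal B_j$. The best response is therefore unique up to sign.
\end{proof}

\end{document}
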